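\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}

\title{The exact lock-in exponent of stochastic approximation schemes\\ with set-valued maps in the absence of an attracting set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yaji and Bhatnagar proved that a stochastic approximation scheme with set-valued drift, found near an attracting set at a late iteration $n_0$, fails to converge to that set with probability at most $2de^{-\tilde K/b(n_0)}$, where $b(n_0)$ is the sum of the remaining squared step sizes. We remove the assumption of an attracting set and determine the best possible exponent. Fix a Marchaud drift, a compact set of initial states and a closed target. Let $p(\beta)$ be the worst failure probability among schemes with $\sum_n a(n)^2\sigma_n^2\le\beta$, where $a(n)$ is the step size and $\sigma_n\ge1$ is a predictable bound on the noise. We identify a number $D\in[0,\infty]$ such that $p(\beta)$ is at least the probability that a Brownian motion reaches level $D$ by time $\beta$, for every $\beta>0$. A Gaussian upper bound matches this, so that $\beta\log p(\beta)\to-D^2/2$ as $\beta\to0$. The number $D$ is positive for attracting sets, and also for some targets that are unbounded or repelling. As an application, stabilization by resetting needs no globally attracting set.
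\end{abstract}

\section{Introduction}
Many algorithms in optimization, control and learning look for a zero of a map $f:\R^d\to\R^d$ that can be observed only with noise. They iterate $X_{n+1}=X_n+a(n)(f(X_n)+M_{n+1})$, and for Lipschitz $f$ their long-run behavior is described by the equation $\dot x=f(x)$ \cite{benaim}. Discontinuous drifts, subgradients and unknown bounded errors lead instead to the recursion
\begin{equation}\label{rec}
X_{n+1}=X_n+a(n)(Y_n+M_{n+1}),\qquad Y_n\in F(X_n),
\end{equation}
with a set-valued map $F$. Bena\"im, Hofbauer and Sorin \cite{bhs} showed that the mean field is then the differential inclusion
\begin{equation}\label{di}
\dot x\in F(x).
\end{equation}
The limit set theorems of both theories presuppose stability, that is, boundedness of the iterates.

Lock-in estimates avoid this assumption. They bound the probability of converging to a set $A$, given that the iterate lies in a suitable region at a late index $n_0$. For Lipschitz drifts they go back to \cite[Thm.~7.3]{benaim} and to Borkar \cite{borkar}. Kamal \cite{kamal} allowed noise with exponential tails, and Karmakar and Bhatnagar \cite{kb} allowed Markov noise. Thoppe and Borkar \cite{tb} obtained concentration bounds around a stable equilibrium. Li, Luo and Zhang \cite{llz} recently found the optimal polynomial exponent for leaving a shrinking tube, under quasi-strong monotonicity. For recursion \eqref{rec}, Faure and Roth \cite{fr} proved convergence to an attractor with positive probability when the iterates lie in a compact set. Yaji and Bhatnagar \cite{yb} proved, without assuming stability, that
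\begin{equation}\label{ybb}
\PP(X_n\to A\mid X_{n_0}\in\mathcal O')\ge1-2de^{-\tilde K/b(n_0)},\qquad b(n):=\sum_{k\ge n}a(k)^2,
\end{equation}
for an attracting set $A$, a suitable neighborhood $\mathcal O'$, some $\tilde K>0$ and all large $n_0$.

In all these results the target attracts a neighborhood of itself uniformly. Beyond that case there are sufficient conditions, such as the supermartingale method with a smooth Lyapunov function \cite{rs,bmp} and the analysis of gradient schemes near a smooth manifold of minima \cite{fgj}. We know of no published result that determines the best exponent in a bound like \eqref{ybb} for a general drift and target.

\subsection{Contributions and organization of the paper}
We determine that exponent for every drift allowed in \cite{yb}, every compact set $Q$ of initial states and every closed target $A$. Let $\sigma_n\ge1$ be a predictable bound on $\|M_{n+1}\|$, and call $\sum_na(n)^2\sigma_n^2$ the energy of the scheme. In the setting of \cite{yb}, the energy spent in a bounded region after $n_0$ is at most a constant times $b(n_0)$. Let $p(\beta)$ be the worst failure probability for energy at most $\beta$, and let $\Psi$ be the standard Gaussian tail. We construct $D=D(Q,A)\in[0,\infty]$ such that, for all $\beta>0$,
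\[
p(\beta)\ge2\Psi\Big(\frac{D}{\sqrt\beta}\Big),\qquad\text{and}\qquad p(\beta)\le4.5\,\Psi\Big(\frac{h-C_h\beta}{\sqrt\beta}\Big)\quad\text{whenever }0<h<D.
\]
Hence $\beta\log p(\beta)\to-D^2/2$. The hypothesis of an attracting set in \eqref{ybb} is replaced by the strictly weaker condition $D>0$. The number $D$ is a distance defined by semiconcave Lyapunov functions, so the limit resembles Varadhan's small-time formula for diffusions \cite{varadhan}.

The upper bound combines the classical supermartingale method with a Gaussian comparison due to Eaton \cite{eaton} and Pinelis \cite{pinelis}. The main work is to show that the best Lyapunov function gives the true exponent, with no continuity of $F$ and no assumption on its dynamics. Our deterministic constructions are modelled on Conley's complete Lyapunov function \cite{conley} and its Lipschitz analogues for strong chain recurrence \cite{fp,bf}. Example~\ref{cantor} shows that the Lipschitz class would give a wrong answer here.

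Section~\ref{ass} lists the assumptions. Section~\ref{main} contains the main theorem, its implications and examples, and Section~\ref{appl} applies it to resetting. The proofs are in Sections~\ref{prf} and~\ref{prfres}. Section~\ref{concl} lists open questions.

\section{Recursion and assumptions}\label{ass}
Let $\{X_n\}$ and $\{M_n\}$ be adapted to a filtration $\{\FF_n\}$ and satisfy \eqref{rec}. The selection $Y_n$ may depend on $M_{n+1}$. The norm is Euclidean and $U$ is the closed unit ball. The standing assumptions of \cite{yb} are the following, where we take $K\ge1$ without loss of generality.
\begin{itemize}
\item[(A1)] $F$ is a Marchaud map: it has nonempty compact convex values and a closed graph, and $\|y\|\le K(1+\|x\|)$ for $y\in F(x)$.
\item[(A2)] The step sizes are deterministic and positive, $\sum_na(n)=\infty$ and $\sum_na(n)^2<\infty$.
\item[(A3)] $\{M_n\}$ is a martingale difference sequence and $\|M_{n+1}\|\le K(1+\|X_n\|)$.
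\end{itemize}
We keep (A1) and (A2), and relax (A3) by letting the noise bound depend on the past in any way.
\begin{itemize}
\item[(N)] $\{M_n\}$ is a martingale difference sequence and $\|M_{n+1}\|\le\sigma_n$, where $\sigma_n\in[1,\infty)$ is $\FF_n$-measurable.
\end{itemize}
With $F$ fixed, a \emph{scheme} is a choice of probability space, step sizes and processes satisfying \eqref{rec}, (A2) and (N). The normalization $\sigma_n\ge1$ makes the energy control the discretization error as well as the noise. We write
\[
t(n):=\sum_{k<n}a(k),\qquad\zeta_n:=\sum_{k<n}a(k)M_{k+1},\qquad\Psi(u):=\PP(Z\ge u),\qquad\kappa:=2e^3/9<4.5,
\]
where $Z$ is standard Gaussian and $\Psi(\infty):=0$.

\section{Lock-in probability for arbitrary targets}\label{main}
Fix a nonempty compact set $Q$ and a nonempty closed set $A$ in $\R^d$. The \emph{lock-in event} is
\[
\Lambda_A:=\Big\{\sup_n\|X_n\|<\infty\ \text{ and }\ \dist(X_n,A)\to0\Big\}.
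\]
For compact $A$ this is the event $\{X_n\to A\}$. For $\beta>0$ let
\[
p(\beta):=\sup\Big\{\PP(\Lambda_A^c):\ \text{schemes with }X_0\in Q\text{ and }\sum_{n\ge0}a(n)^2\sigma_n^2\le\beta\text{ a.s.}\Big\}.
\]
Conditioning on an event in $\FF_{n_0}$ and shifting the index by $n_0$ turns a scheme into a scheme. So $1-p(\beta)$ is the best lock-in bound that can be stated in terms of the remaining energy.

\subsection{Summary of the known bound for attracting sets}
The hypothesis on the mean field in \cite{yb} is the following.
\begin{itemize}
\item[(A4)] $A$ is compact and has an open neighborhood $\mathcal O$ such that $\dist(x(t),A)\to0$ as $t\to\infty$, uniformly over the solutions of \eqref{di} with $x(0)\in\mathcal O$.
\end{itemize}
One calls $A$ an \emph{attracting set} and $\mathcal O$ a \emph{fundamental neighborhood}.

\begin{theorem}[{\cite[Thm.~3.2]{yb}}]\label{old}
Assume (A1)--(A4), and let $\mathcal O'$ be an open neighborhood of $A$ whose closure is a compact subset of $\mathcal O$. There are $\tilde K>0$ and $N_0$ such that $\PP(\Lambda_A\mid E)\ge1-2de^{-\tilde K/b(n_0)}$ whenever $n_0\ge N_0$, $E\in\FF_{n_0}$, $E\subseteq\{X_{n_0}\in\mathcal O'\}$ and $\PP(E)>0$.
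\end{theorem}

The proof in \cite{yb} relies on the mean field to bring the iterates back near $A$ in each time window of fixed length. Without (A4) there may be no such restoring effect, and errors accumulate over the whole future.

\subsection{Main result and its implications}
A function $V:\R^d\to\R$ is \emph{semiconcave with constant} $c\ge0$ if $V-c\|\cdot\|^2$ is concave. It then has one-sided directional derivatives $V'(x;y)$. Appendix~\ref{semi} collects the facts (S1)--(S4) that we use about such functions.

\begin{definition}
A \emph{barrier} for $(Q,A)$ consists of a bounded open set $G\supseteq Q$ and a $1$-Lipschitz semiconcave function $V:\R^d\to\R$ such that
\begin{itemize}
\item[(i)] the \emph{height} $h:=\min_{\partial G}V-\max_QV$ is positive;
\item[(ii)] there is a continuous $W:G\to[0,\infty)$, positive on $G\setminus A$, with $V'(x;y)\le-W(x)$ for all $x\in G$ and $y\in F(x)$.
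\end{itemize}
The \emph{constant} of the barrier is $C:=c(1+B)^2$, where $c$ is a semiconcavity constant of $V$ and $B:=\sup\{\|y\|:y\in F(x),\,x\in G\}$. Let $D=D(Q,A)$ be the supremum of the heights of all barriers, with $D:=0$ if there are none.
\end{definition}

The number $D$ can also be described as a distance. Let $\LL$ be the set of $1$-Lipschitz semiconcave functions with $V'(x;y)\le0$ for all $x\in\R^d$ and $y\in F(x)$. Put
\[
\varrho(x,z):=\sup_{V\in\LL}\big(V(z)-V(x)\big),\qquad g(z):=\min_{x\in Q}\varrho(x,z).
\]
The function $\varrho$ need not be symmetric. It satisfies the triangle inequality and $0\le\varrho(x,z)\le\|x-z\|$, so it is continuous. Let $\mathcal R$ be the set of points $z$ such that either $0\in F(z)$, or $\varrho(z,z')=\varrho(z',z)=0$ for some $z'\ne z$. With $\inf\emptyset=\infty$, define
\[
\Delta:=\min\Big\{\inf_{z\in\mathcal R\setminus A}g(z),\ \liminf_{\|z\|\to\infty}g(z)\Big\}.
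\]
The two terms correspond to the two ways of failing: having a limit point outside $A$, and being unbounded.

\begin{theorem}[Lock-in probability]\label{thm}
Assume (A1).
\begin{itemize}
\item[(a)] Let $(G,V)$ be a barrier with height $h$ and constant $C$. Consider any scheme, any $n_0\ge0$ and any $E\in\FF_{n_0}$ with $E\subseteq\{X_{n_0}\in Q\}$ and $\PP(E)>0$. Let $\tau:=\inf\{n\ge n_0:X_n\notin G\}$. If $\sum_{n_0\le n<\tau}a(n)^2\sigma_n^2\le\beta$ a.s.\ on $E$, then
\[
\PP\big(\Lambda_A\cap\{\tau=\infty\}\mid E\big)\ge1-\kappa\,\Psi\Big(\frac{h-C\beta}{\sqrt\beta}\Big).
\]
\item[(b)] For every $\beta>0$,
\[
p(\beta)\ge2\Psi\Big(\frac D{\sqrt\beta}\Big).
\]
This remains true if we admit only nonincreasing step sizes and noise that takes at most three values given the past.
\item[(c)] $D=\Delta$, and $\displaystyle\lim_{\beta\downarrow0}\beta\log p(\beta)=-D^2/2$.
\end{itemize}
\end{theorem}

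The theorem has three immediate implications.
\begin{itemize}
\item[(1)] If some barrier has height exactly $D$, then $p(\beta)$ is known up to a constant factor. Indeed, as $\beta\to0$,
\[
2\le\frac{p(\beta)}{\Psi(D/\sqrt\beta)}\le\kappa e^{CD}+o(1).
\]
\item[(2)] Weak lock-in bounds improve themselves. If $p(\beta_0)\le2\Psi(u)$ for a single $\beta_0$ and some $u>0$, then $D\ge u\sqrt{\beta_0}$ by (b). Hence $p(\beta)\le\exp(-(u^2\beta_0-o(1))/(2\beta))$ by (c). In particular, $p$ is either identically $1$ or exponentially small in $1/\beta$.
\item[(3)] Under (A3), part (a) applies with $\beta=\bar\sigma^2b(n_0)$, where $\bar\sigma:=K(1+\sup_{x\in G}\|x\|)$. The inequality $\Psi(u)\le u^{-1}e^{-u^2/2}$ for $u>0$ then gives the following corollary.
\end{itemize}

\begin{corollary}\label{cor}
Assume (A1)--(A3) and $D(Q,A)>0$, and fix a barrier. For every $n_0$ with $2C\bar\sigma^2b(n_0)\le h$ and every $E$ as in Theorem~\ref{thm}(a),
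\[
\PP(\Lambda_A\mid E)\ge1-\frac{2\kappa\bar\sigma e^{Ch}}{h}\sqrt{b(n_0)}\;e^{-\tilde K/b(n_0)},\qquad\tilde K:=\frac{h^2}{2\bar\sigma^2}.
\]
\end{corollary}

Taking $Q=\overline{\mathcal O'}$ recovers Theorem~\ref{old}, because of the next lemma, which is proved in Appendix~\ref{attr}.

\begin{lemma}\label{a4}
Under (A1) and (A4), $D(Q,A)>0$ for every nonempty compact $Q\subseteq\mathcal O$.
\end{lemma}

\begin{remark}
Parts (b) and (c) concern the worst case over the step sizes in (A2) and the noise in (N). We do not claim them for each individual scheme, or in general for the subclass (A3). An individual scheme can do better. For an attractor, bounded noise and $a(n)=n^{-\alpha}$, the estimates in \cite[Prop.~2.16]{fr} give an exponent of order $1/a(n_0)$. Example~\ref{flat} shows that this gain can disappear when (A4) is dropped. Examples~\ref{radial} and~\ref{flat} show that the exponent $D^2/2$ is already reached by noise with a constant bound.
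\end{remark}

\subsection{Examples}
\begin{example}[An attracting set]\label{radial}
Let $F(x)=\{x-x/\|x\|\}$ for $x\ne0$ and $F(0)=U$. Take $A=\{0\}$ and $Q=rU$ with $0<r<1$. Let $G$ be the open unit ball, and let $V(x)$ equal $(\|x\|^2+r^2)/(2r)$ on $Q$ and $\|x\|$ elsewhere. This is a barrier with $h=1-r$ and $C=2/r$. The unit sphere consists of equilibria, so $\Delta\le1-r$. Thus $D=1-r$, and in every dimension
\[
2\Psi\Big(\frac{1-r}{\sqrt\beta}\Big)\le p(\beta)\le\kappa\Psi\Big(\frac{1-r-2\beta/r}{\sqrt\beta}\Big).
\]
Here a constant bound $\sigma_n=\sigma$ suffices for the lower estimate. Fix $\beta'<\beta$ and start at $re_1$. Take $N$ steps of size $\sigma^{-1}\sqrt{\beta'/N}$, followed by steps whose squares sum to at most $(\beta-\beta')/\sigma^2$. Let the noise be $\pm\sigma e_1$ with fair signs until the iterate leaves $U$, and zero afterwards, so that it never returns. During the first $N$ steps, the drift before this exit totals at most $\sqrt{N\beta'}/\sigma$. Letting $\sigma\to\infty$, $N\to\infty$ and $\beta'\to\beta$ in turn, the reflection principle gives the lower estimate. These schemes satisfy (A1)--(A4) with $K=\sigma$.
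\end{example}

\begin{example}[A repelling target]\label{flat}
Let $d=1$, $A=[-1,1]$ and $Q=\{0\}$. Let $F(x)=\{0\}$ on $A$ and $F(x)=\{x-\operatorname{sgn}x\}$ elsewhere. The set $G$ and the function $V$ of Example~\ref{radial} form a barrier of height $1-r/2$, so $D\ge1$. Take $a(n)=n^{-\alpha}$ with $\frac12<\alpha<1$, independent fair signs as noise, and start at $X_{n_0}=0$. We claim that
\[
\lim_{n_0\to\infty}b(n_0)\log\PP(\Lambda_A^c)=-\tfrac12 .
\]
The upper estimate follows from Theorem~\ref{thm}(a) with $\sigma_n=1$. For the lower one, put $b=b(n_0)$ and $S_n=\sum_{n_0\le k<n}a(k)M_{k+1}$. If $\inf_nS_n\ge-1$ and $S_\infty>1$, then $X_n\ge S_n$ by induction, and lock-in fails. Since $a(n_0)/b\to0$, we have $b\sum_{n\ge n_0}\log\cosh(\theta a(n)/b)\to\theta^2/2$ for all $\theta$. So $b\log\PP(S_\infty>1)\to-\frac12$ by the G\"artner--Ellis theorem. Hoeffding's inequality, applied after the first passage below $-1$, gives $\PP(\inf_nS_n<-1,\,S_\infty>1)\le e^{-2/b}$. This proves the claim and shows that $D=1$.
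\end{example}

\begin{example}[An unbounded target]
The subgradient method for $|x_1x_2-1|$ has $F(x)=-\operatorname{Sgn}(x_1x_2-1)\,(x_2,x_1)$, where $\operatorname{Sgn}(0)=[-1,1]$. Let $A$ be the hyperbola of minimizers. An attracting set contains every equilibrium in its fundamental neighborhood. If it met $A$, it would contain a whole unbounded branch, so Theorem~\ref{old} applies to no part of $A$. The function $P(x)=(x_1x_2-1)^2+(x_1^2-x_2^2)^2$ satisfies $\langle\nabla P(x),y\rangle=-2|x_1x_2-1|\,\|x\|^2$ for $y\in F(x)$. The set $G=\{P<1\}$ is bounded and omits the origin. After a smooth cutoff away from $\overline G$ and a rescaling, $P$ gives a barrier for every compact $Q\subseteq G$. So Corollary~\ref{cor} applies.
\end{example}

\begin{example}[Semiconcavity is needed]\label{cantor}
Let $A\subseteq[0,1]$ be a nowhere dense compact set of positive measure containing $0$. Take $Q=\{0\}$ and $F(x)=\{\dist(x,A)\}$. Flows of this kind are standard in the study of strong chain recurrence \cite{abc}. For small $\epsilon>0$, the set $G=(-1,2)$ and the function $V(x)=\int_0^x(1_A-\epsilon1_{A^c})$ meet every requirement of a barrier except semiconcavity. For a true barrier, the right derivative of $V$ would be right-continuous and negative on a dense subset of $G$. Then $V$ would be nonincreasing from $0$ to the next point of $\partial G$, contradicting $h>0$. Hence $D=0$ and $p\equiv1$.
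\end{example}

\section{Application: Stabilization via resetting}\label{appl}
Fix a point $x_0$ and radii $\|x_0\|<r_0<r_1<\cdots$ tending to infinity. Put $X_0'=x_0$ and compute $X_{n+1}$ from $X_n'$ by \eqref{rec}. At certain steps, chosen in any adapted way, test whether $\|X_{n+1}\|>r_k$, where $k$ is the number of resets so far. If so, \emph{reset} by putting $X_{n+1}'=x_0$. In all other cases put $X_{n+1}'=X_{n+1}$.

Testing at every step gives Chen's method of expanding truncations \cite{chen}. Testing at the ends of growing time windows gives Algorithm~1 of \cite{yb}, for which the number of resets is shown to be finite when there is a globally attracting set \cite[Thm.~4.1]{yb}. A condition at the single point $x_0$ is enough.

\begin{theorem}[Finite resets]\label{res}
Assume (A1)--(A3), with $X_n'$ in place of $X_n$ in (A3), and suppose that $D(\{x_0\},\R^d)>0$. Fix a barrier for $(\{x_0\},\R^d)$ and put $\beta_k=\bar\sigma^2b(k)$. For every $k\ge1$ with $G\subseteq r_kU$,
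\[
\PP(\text{at least $k+1$ resets})\le\kappa\,\Psi\Big(\frac{h-C\beta_k}{\sqrt{\beta_k}}\Big)\,\PP(\text{at least $k$ resets}).
\]
In particular, the number of resets is almost surely finite.
\end{theorem}

A barrier for any target is also a barrier for the target $\R^d$. By Lemma~\ref{a4}, the hypothesis therefore holds whenever $x_0$ lies in a fundamental neighborhood of some attracting set.

\section{Proof of the lock-in probability theorem (Thm.~\ref{thm})}\label{prf}
The proof has four stages.
\begin{itemize}
\item[(1)] Along the iterates, a barrier increases by at most a scalar martingale plus a multiple of the energy. This gives part (a).
\item[(2)] We construct barriers with heights close to $\Delta$. We also construct a sequence of points, of $\varrho$-length close to $\Delta$, along which lock-in fails.
\item[(3)] We show that $\varrho(x,z)$ bounds the price of steering an idealized process from $x$ to $z$.
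\item[(4)] We make recursion \eqref{rec} imitate the idealized process. The price becomes a level that a Brownian motion has to reach, which gives $p(\beta)\ge2\Psi(\Delta/\sqrt\beta)$.
\end{itemize}

\subsection{Bounding procedure along a barrier}
The first lemma is the comparison argument of Eaton \cite{eaton} and Pinelis \cite{pinelis}, with the constant of the latter. We include the proof because our increment bounds are random.

\begin{lemma}\label{gauss}
Let $\{N_n\}$ be a real martingale with $N_0=0$ and $|N_{n+1}-N_n|\le s_n$, where $s_n$ is $\FF_n$-measurable and $\sum_ns_n^2\le\beta$ a.s. Then $\PP(\sup_nN_n\ge u\sqrt\beta)\le\kappa\Psi(u)$ for all $u\in\R$.
\end{lemma}
\begin{proof}
By scaling, let $\beta=1$. Put $\mu=-\Psi'(u)/\Psi(u)$, $\theta=u-3/\mu$ and $H(w,v)=\EE(w+\sqrt vZ-\theta)_+^3$. For $v\ge0$, both $f=H(\cdot,v)$ and $f''$ are convex. The derivative of $\phi(s)=f(w+\sqrt s)+f(w-\sqrt s)$ is the average of $f''$ over $[w-\sqrt s,w+\sqrt s]$, which is nondecreasing in $s$. So $\phi$ is convex. If $\xi$ is centered and $|\xi|\le s$, then convexity of $f$ and Jensen's inequality give
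\[
\EE f(w+\xi)\le\tfrac12\phi(s^2)\le\tfrac12\EE\phi(s^2Z^2)=H(w,v+s^2).
\]
Hence $H(N_n,1-\sum_{k<n}s_k^2)$ is a nonnegative supermartingale. It dominates $(N_n-\theta)_+^3$, so the maximal inequality bounds the probability in question by $(\mu/3)^3H(0,1)$. Log-concavity of $\Psi$ gives $\Psi(w)\le\Psi(u)e^{-\mu(w-u)}$ for all $w$. Therefore
\[
H(0,1)=\int_\theta^\infty3(w-\theta)^2\Psi(w)\,dw\le6e^3\mu^{-3}\Psi(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
By conditioning and shifting the index, assume that $n_0=0$ and that $E$ is the whole space. For $x\in G$, (S1) and the minimax theorem give
\[
\min_{q\in\partial V(x)}\ \max_{y\in F(x)}\langle q,y\rangle=\max_{y\in F(x)}V'(x;y)\le-W(x).
\]
The graph of $\partial V$ is closed, and $(x,q)\mapsto\max_{y\in F(x)}\langle q,y\rangle$ is upper semicontinuous. So the pairs $(x,q)$ with $x\in G$, $q\in\partial V(x)$ and $\max_{y\in F(x)}\langle q,y\rangle\le-W(x)$ form a Borel set with nonempty compact sections. Such a set has a Borel selection $q:G\to U$ \cite[Thm.~18.18]{kechris}. Define the martingale
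\[
N_n:=\sum_{k<n\wedge\tau}a(k)\langle q(X_k),M_{k+1}\rangle .
\]
For $n<\tau$ we have $\|X_{n+1}-X_n\|\le(1+B)a(n)\sigma_n$. By (S1), for all $\theta\in[0,1]$,
\begin{equation}\label{desc}
V\big(X_n+\theta(X_{n+1}-X_n)\big)\le V(X_n)-\theta a(n)W(X_n)+\theta(N_{n+1}-N_n)+Ca(n)^2\sigma_n^2 .
\end{equation}
By Lemma~\ref{gauss}, it suffices to show that $\Lambda_A\cap\{\tau=\infty\}$ holds a.s.\ on the event $\{\sup_nN_n<h-C\beta\}$.

On that event, summing \eqref{desc} shows that
\[
V\le\max_QV+\sup_nN_n+C\beta<\min_{\partial G}V
\]
on the polygonal line through the iterates up to index $\tau$. The closure of this line therefore misses $\partial G$. So $\tau=\infty$, and the iterates stay in a compact subset of $G$. The martingales $N_n$ and $\zeta_{n\wedge\tau}$ are bounded in $L^2$ and converge a.s. Thus \eqref{desc} also gives $\sum_na(n)W(X_n)<\infty$.

Suppose that $z\notin A$ is a limit point. Then $z\in G$, and there are $r,w>0$ with $z+3rU\subseteq G$ and $W\ge w$ on $z+3rU$. Put $T=r/(1+B)$. For infinitely many $m$ we have $\|X_m-z\|\le r$ and $\sup_{n\ge m}\|\zeta_n-\zeta_m\|\le r$. For such $m$, every $n\ge m$ with $t(n)\le t(m)+T$ satisfies $X_n\in z+3rU$. Hence $\sum_{n\ge m}a(n)W(X_n)\ge wT$ for infinitely many $m$, a contradiction.
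\end{proof}

\subsection{Lyapunov functions and their approximation}
Call $\phi:\R^d\to\R$ \emph{dominated} if $\phi(z)-\phi(x)\le\varrho(x,z)$ for all $x,z$. Dominated functions are $1$-Lipschitz. By the triangle inequality, $g$, $\varrho(x,\cdot)$ and $-\varrho(\cdot,z)$ are dominated. The next proof follows the lattice version of the Stone--Weierstrass theorem.

\begin{lemma}\label{approx}
On a compact set, every dominated function is a uniform limit of members of $\LL$.
\end{lemma}
\begin{proof}
Let $\phi$ be dominated and let $\Gamma$ be a finite $\epsilon$-net of the compact set. For $x,z\in\Gamma$ choose $V_{x,z}\in\LL$ with $V_{x,z}(x)=\phi(x)$ and $V_{x,z}(z)\ge\phi(z)-\epsilon$. This is possible because $\LL$ is closed under adding constants. For $\eta>0$ with $\eta\log|\Gamma|\le\epsilon$, put
\[
V:=\min_{x\in\Gamma}\ \eta\log\sum_{z\in\Gamma}e^{V_{x,z}/\eta}.
\]
The map $w\mapsto\eta\log\sum_ie^{w_i/\eta}$ has bounded second derivatives, and its gradient is a probability vector. So $V\in\LL$ by (S2) and (S3). Let $w\in\Gamma$. The choice $x=w$ gives $V(w)\le\phi(w)+\epsilon$, and the terms $z=w$ give $V(w)\ge\phi(w)-\epsilon$. Hence $|V-\phi|\le3\epsilon$ on the compact set.
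\end{proof}

\begin{lemma}\label{strict}
There are a bounded $V_*\in\LL$ and a continuous $W_*\ge0$, positive outside $\mathcal R$, such that $V_*'(x;y)\le-W_*(x)$ for all $x\in\R^d$ and $y\in F(x)$.
\end{lemma}
\begin{proof}
Fix $z\notin\mathcal R$. A hyperplane strictly separates $0$ from $F(z)$, and $F$ is upper semicontinuous by (A1). So there are a closed ball $\mathcal B$ centered at $z$ and $\ell\in C_c^\infty(\R^d)$ with $\langle\nabla\ell(x),y\rangle\le-1$ for $x\in\mathcal B$ and $y\in F(x)$.

For each $z'\in\partial\mathcal B$, some member of $\LL$ takes different values at $z$ and $z'$. By compactness there is $\mathbf V=(V_1,\dots,V_k)\in\LL^k$ with $\mathbf V(z)\notin\mathbf V(\partial\mathcal B)$. Choose a nonnegative $\chi\in C_c^\infty(\R^k)$ that is positive at $\mathbf V(z)$ and whose support misses $\mathbf V(\partial\mathcal B)$. Scale it so that $\|\ell\|_\infty\|\partial_i\chi\|_\infty\le1$ for all $i$. Put
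\[
\omega:=1_{\mathcal B}\,\chi(\mathbf V),\qquad V:=V_1+\dots+V_k+\omega\ell .
\]
The function $\omega$ vanishes near $\partial\mathcal B$, so it is continuous. By (S3) and (S4), $V$ is semiconcave and $L$-Lipschitz for some $L>0$. For $x\in\mathcal B$ and $y\in F(x)$,
\[
V'(x;y)=\sum_i\big(1+\ell(x)\,\partial_i\chi(\mathbf V(x))\big)V_i'(x;y)+\omega(x)\langle\nabla\ell(x),y\rangle\le-\omega(x).
\]
Outside $\mathcal B$ we have $V'(x;y)\le0=-\omega(x)$. Thus $V_z:=\arctan(V/L)$ belongs to $\LL$ and satisfies $V_z'(x;y)\le-W_z(x)$, for a bounded continuous $W_z\ge0$ with $W_z(z)>0$.

Countably many of the open sets $\{W_z>0\}$, say those for $z_1,z_2,\dots$, cover the complement of $\mathcal R$. Let $c_j$ be a semiconcavity constant of $V_{z_j}$. Choose $\lambda_j>0$ with $\sum_j\lambda_j(1+c_j+\|W_{z_j}\|_\infty)\le1$, and put $V_*=\sum_j\lambda_jV_{z_j}$ and $W_*=\sum_j\lambda_jW_{z_j}$. Directional derivatives pass through the sum by dominated convergence. If $\mathcal R=\R^d$, take $V_*=W_*=0$.
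\end{proof}

\begin{lemma}\label{DD}
$D\ge\Delta$.
\end{lemma}
\begin{proof}
Let $0<h<\Delta$ and $G=\{g<h\}$. This set is open and bounded, it contains $Q$, and $G\setminus A$ misses $\mathcal R$. Moreover $g=0$ on $Q$ and $g=h$ on $\partial G$. By Lemma~\ref{approx}, choose $V_\epsilon\in\LL$ within $\epsilon$ of $g$ on $\overline G$. For small $\epsilon$, the function $(1-\epsilon)V_\epsilon+\epsilon V_*$ gives a barrier with $W=\epsilon W_*$. Its height tends to $h$ as $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{chain}
Suppose that $\Delta<\infty$ and let $\epsilon>0$. There are $x_0\in Q$ and $x_1\in\R^d$ with $\varrho(x_0,x_1)\le\Delta+\epsilon$ such that one of the following holds.
\begin{itemize}
\item[(i)] $x_1\notin A$ and $0\in F(x_1)$.
\item[(ii)] There are $r>0$ and $x_2,x_3,\dots$ with $\varrho(x_k,x_{k+1})\le\epsilon^24^{-k}$ and $\|x_{k+1}-x_k\|\ge r$ for all $k\ge1$, such that $\{x_k\}$ is unbounded or has a limit point outside $A$.
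\end{itemize}
\end{lemma}
\begin{proof}
If $\Delta=\inf_{\mathcal R\setminus A}g$, choose $x_0\in Q$ and $x_1\in\mathcal R\setminus A$ with $\varrho(x_0,x_1)\le\Delta+\epsilon$. Either (i) holds, or we obtain (ii) by alternating between $x_1$ and the point $z'$ in the definition of $\mathcal R$. So assume that $\Delta=\liminf_{\|z\|\to\infty}g(z)$.

Let $\|x\|<s<\|z\|$ and let $\Sigma$ be the sphere of radius $s$ about the origin. We claim that
\begin{equation}\label{mid}
m:=\min_{w\in\Sigma}\big(\varrho(x,w)+\varrho(w,z)\big)\le\varrho(x,z).
\end{equation}
Choose $V_1,V_2\in\LL$ within $\eta$ of $\varrho(x,\cdot)$ and of $m-\varrho(\cdot,z)$, respectively, on $\Sigma\cup\{x,z\}$. Then $V_2<V_1+3\eta$ near $\Sigma$. Let $V$ equal $\min\{V_1+3\eta,V_2\}$ on $sU$ and $V_2$ elsewhere. By (S2) and (S4), $V\in\LL$. Since $V(z)\ge m-\eta$ and $V(x)\le4\eta$, letting $\eta\to0$ proves \eqref{mid}.

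Let $Q\subseteq s_0U$. Choose $w_{j,0}\in Q$ and $z_j$ with $\|z_j\|>s_0+j$ and $\varrho(w_{j,0},z_j)\to\Delta$. Repeated use of \eqref{mid} gives points $w_{j,i}$ of norm $s_0+i$, for $1\le i\le j$, such that $\sum_{i<j}\varrho(w_{j,i},w_{j,i+1})\le\varrho(w_{j,0},z_j)$. Along a diagonal subsequence, $w_{j,i}\to w_i$ for every $i$. Then $w_0\in Q$, $\|w_i\|=s_0+i$ for $i\ge1$, and $\sum_{i\ge0}\varrho(w_i,w_{i+1})\le\Delta$. Choose $1\le i_1<i_2<\cdots$ so that the tail of this series from $i_k$ is at most $\epsilon^24^{-k}$. The points $x_0=w_0$ and $x_k=w_{i_k}$ satisfy $\varrho(x_0,x_1)\le\Delta$, and (ii) holds with $r=1$.
\end{proof}

\subsection{An idealized steering problem}
A \emph{route} from $x$ to $z$ is a finite rooted tree whose nodes are labelled by points of $\R^d$, with $x$ at the root and $z$ at every leaf. At an inner node with label $w$, one of three moves is made:
\begin{itemize}
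\item a \emph{split}, to $w+v$ or $w-v$ with probability $\frac12$ each, for some $v\in\R^d$;
\item an \emph{Euler move}, to $w+v$, where $v=sy$ with $s>0$ and $y\in F(w)$;
\item a \emph{transfer}, to $w+v$, for some $v\in\R^d$.
\end{itemize}
Along the resulting random path, let $R$ be the sum of $\|v\|$ over the transfers. Let $S$ be the sum of $\|v\|^2$ over the splits and Euler moves.

\begin{lemma}\label{route}
For all $x,z\in\R^d$ and $\eta>0$, there is a route from $x$ to $z$ with $\EE R\le\varrho(x,z)+\eta$ and $\EE S\le\eta^2$.
\end{lemma}
\begin{proof}
As in Burkholder's method for martingale inequalities \cite{burk}, we use the concavity of a value function. For $\lambda>0$ let $V(w)=-\inf\EE[R+\lambda S]$, the infimum being over routes from $w$ to $z$. Then $-\|w-z\|\le V(w)\le0$. Prefixing a route by a transfer, a pair of routes by a split, or a route by an Euler move gives
\begin{align*}
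V(w+v)&\le V(w)+\|v\|,\\
\tfrac12\big(V(w+v)+V(w-v)\big)&\le V(w)+\lambda\|v\|^2,\\
V(w+sy)&\le V(w)+\lambda s^2\|y\|^2\qquad(s>0,\ y\in F(w)).
\end{align*}
By the first inequality, $V$ is $1$-Lipschitz. By the second, the continuous function $V-\lambda\|\cdot\|^2$ is midpoint concave, hence concave. By the third, $V'(w;y)\le0$. So $V\in\LL$, and $-V(x)=V(z)-V(x)\le\varrho(x,z)$. Some route therefore has $\EE[R+\lambda S]\le\varrho(x,z)+\eta$. Take $\lambda=(\varrho(x,z)+\eta)/\eta^2$.
\end{proof}

\subsection{Following a route with the recursion}
None of the three moves is a step of \eqref{rec}. A split ignores the drift, an Euler move chooses its own step size, and a transfer has the wrong mean. Since $F$ may be discontinuous, we must also reach the nodes of the route exactly.

Let $\mathcal S_\delta$ be the set of nonincreasing positive sequences with $a(0)\le\delta$ and $\sum_na(n)=\infty$. It is invariant under shifts of the index. A \emph{plan} for such a sequence runs \eqref{rec} for a bounded number of steps. At each step, depending on the earlier outcomes, it either stops, or chooses $Y_n\in F(X_n)$ and a lottery with at most three outcomes that determines a centered $M_{n+1}$. The \emph{cost} of the step is $a(n)^2$ times the largest value of $\|M_{n+1}\|^2$ in the lottery. It is known before the step is taken.

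\begin{lemma}\label{plan}
For all $x,z\in\R^d$ and $\beta,\epsilon>0$, there is $\delta>0$ with the following property. For every sequence in $\mathcal S_\delta$, there is a plan started at $x$ whose total cost never exceeds $\beta$ and which stops at $z$ with probability at least $2\Psi(\varrho(x,z)/\sqrt\beta)-\epsilon$.
\end{lemma}
\begin{proof}
Fix $\eta\in(0,\beta/2)$, take the route given by Lemma~\ref{route}, and put
\[
\pi:=2\Psi\Big(\frac{\varrho(x,z)+\eta}{\sqrt{\beta-2\eta}}\Big).
\]
It suffices to achieve probability $\pi-3\eta$.

\emph{Step 1 (Removing the transfers).} Replace each transfer from $w$ to $w+v$ by a simple random walk of splits with increment $v/m$, run until it hits $w+v$. Let $S'$ be the sum of the squared increments of all these walks. As $m\to\infty$, the contribution of one walk converges in law to the first passage time of a standard Brownian motion to the level $\|v\|$. Given the path through the original route, the walks are independent. So the conditional law of $S'$ converges to that of the passage time to the level $R$. By the reflection principle,
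\[
\lim_{m\to\infty}\PP(S'\le\beta-2\eta)=\EE\Big[2\Psi\Big(\frac R{\sqrt{\beta-2\eta}}\Big)\Big]\ge\pi .
\]
The inequality is Jensen's, since $\Psi$ is convex and decreasing on $[0,\infty)$.

Fix a large $m$, and stop altogether if some walk exceeds a sufficiently large number of steps. We obtain a finite tree of splits and Euler moves. With probability at least $\pi-\eta$, its path ends at $z$ with $S'\le\beta-2\eta$. The moves inherited from the route still satisfy $\EE S\le\eta^2$. This tree is now fixed. Below, $\delta<1$, and $o(1)$ denotes a quantity that tends to $0$ with $\delta$, uniformly over $\mathcal S_\delta$.

\emph{Step 2 (Performing a split).} Let $X_n=w$, and take any $Y_n=y\in F(w)$. With probability $a(n)^{2/3}$, move to $w+a(n)^{1/3}y$ and abandon the plan. Otherwise move to $w+v$ or $w-v$ with equal probabilities. The mean displacement is $a(n)y$, so this is a step of \eqref{rec} with centered noise. Its cost is at most
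\begin{equation}\label{split}
\max\big\{(\|v\|+a(n)\|y\|)^2,\ a(n)^{2/3}\|y\|^2\big\}\le\|v\|^2+C_1a(n)^{2/3},
\end{equation}
where $C_1$ is uniform for $w$ and $v$ in bounded sets.

\emph{Step 3 (Performing an Euler move).} Consider a move from $w$ to $w+sy$. We may assume that $y\ne0$, that $\delta^{3/5}<s$, and that the move begins at index $0$. We keep the iterate of the form $w+\xi_ny$, with $\xi_0=0$ and $\xi_n\in[0,s]$. Put $\gamma_n=\min\{\xi_n,s-\xi_n\}$.
\begin{itemize}
\item If $\xi_n=0$, take $Y_n=y$. Let $\xi_{n+1}=a(n)^{3/5}$ with probability $a(n)^{2/5}$, and $\xi_{n+1}=0$ otherwise. The mean displacement is $a(n)y$, and the cost is at most $a(n)^{6/5}\|y\|^2$.
\item If $0<\xi_n<s$, perform the split with $v=\gamma_ny$ as in Step 2. This is the bold play of Dubins and Savage \cite{ds}.
\item If $\xi_n=s$, the move is complete.
\end{itemize}
For the estimates, regard abandonment as decided by separate independent coins, and let the chain $\xi_n$ continue regardless of them, absorbed at $s$. Then
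\[
\EE\xi_{n+1}-\EE\xi_n=a(n)\PP(\xi_n=0),\qquad\EE\xi_{n+1}^2-\EE\xi_n^2\ge\EE\gamma_n^2 .
\]
Summing over $n$ gives
\begin{equation}\label{e1}
\sum_na(n)\PP(\xi_n=0)\le s,\qquad\sum_n\EE\gamma_n^2\le s^2 .
\end{equation}
An excursion into $(0,s)$ is launched at step $n$ with probability $a(n)^{2/5}\PP(\xi_n=0)$. Each split ends it with probability at least $\frac12$, so it contains at most two splits on average. Since the step sizes are nonincreasing,
\begin{equation}\label{e2}
\sum_na(n)^{2/3}\PP(0<\xi_n<s)\le2\sum_na(n)^{16/15}\PP(\xi_n=0)\le2s\delta^{1/15}.
\end{equation}
So the plan is abandoned during this move with probability $o(1)$. By \eqref{split}--\eqref{e2}, the expected cost of the move is at most
\[
s^2\|y\|^2+2C_1s\delta^{1/15}+s\delta^{1/5}\|y\|^2=\|sy\|^2+o(1).
\]
Moreover, \eqref{e1} and \eqref{e2} give $\sum_na(n)\PP(\xi_n<s)<\infty$. Hence the nonincreasing sequence $\PP(\xi_n<s)$ tends to $0$. We abandon the plan if the move is unfinished at the first $n$ for which this probability is below $\delta$. The number of steps is then bounded.

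\emph{Step 4 (Assembling the moves).} Follow the tree of Step 1 by means of Steps 2 and 3. Each node is reached with its probability in the tree, up to $o(1)$. The splits that belong to the random walks cost at most $S'+o(1)$ in total. All other moves together have expected cost at most $\eta^2+o(1)$, so their cost exceeds $\eta$ with probability at most $\eta+o(1)$. For small $\delta$, the plan therefore ends at $z$ with cost at most $\beta$, with probability at least $\pi-3\eta$. Finally, stop just before any step that would take the cost above $\beta$. This does not affect that event.
\end{proof}

\subsection{Construction of a failing scheme}
\begin{lemma}\label{low}
For every $\beta>0$ we have $p(\beta)\ge2\Psi(\Delta/\sqrt\beta)$, even for the restricted schemes of Theorem~\ref{thm}(b).
\end{lemma}
\begin{proof}
We may assume that $\Delta<\infty$. Fix $\epsilon\in(0,1)$ with $2\epsilon^2<\beta$, and take the points $x_k$ of Lemma~\ref{chain}. Call the passage from $x_k$ to $x_{k+1}$ \emph{leg} $k$. In case (i) there is only leg $0$.

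\emph{Step 1 (The scheme).} Give leg $0$ the budget $\beta_0=\beta-2\epsilon^2$, and leg $k\ge1$ the budget $\beta_k=\epsilon^24^{-k}$. Let $\delta_k$ be given by Lemma~\ref{plan} for leg $k$, with budget $\beta_k$ and error $\epsilon2^{-k}$. The plan for leg $0$ succeeds with probability at least
\[
\pi_0:=2\Psi\big((\Delta+\epsilon)/\sqrt{\beta_0}\big)-\epsilon .
\]
Since $2\Psi(u)\ge1-u$ for $u\ge0$, the plan for leg $k\ge1$ succeeds with probability at least $1-2\epsilon2^{-k}$.

Consider any nonincreasing sequence satisfying (A2) with $a(0)\le\delta_0$ and $b(0)\le\epsilon^2$. Start at $x_0$ and run the plans one after another, each for the shifted sequence. Let $n_k$ be the index at which leg $k-1$ succeeds, with $n_k=t(n_k)=\infty$ if this never happens. Call leg $k$ \emph{early} if $n_k<\infty$ and $a(n_k)>\delta_k$. If a leg fails or is early, continue forever with zero noise and any selection. In case (i), after leg $0$ succeeds, stay at $x_1$ by taking $Y_n=M_{n+1}=0$.

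Let $\FF_n$ be generated by the first $n$ outcomes. It is finite, so all these choices are measurable. Let $\sigma_n$ be the maximum of $1$ and the possible values of $\|M_{n+1}\|$ given $\FF_n$. We obtain a scheme with energy at most $b(0)+\sum_k\beta_k\le\beta$. Lock-in fails if all legs succeed, so
\begin{equation}\label{fail}
\PP(\Lambda_A^c)\ge\pi_0-2\epsilon-\PP(\text{some leg is early}).
\end{equation}
In case (i) the last term is zero. In case (ii) we make it small by choosing the step sizes.

\emph{Step 2 (Many legs take a long time).} Fix $T>0$, and let $m$ be the last index with $t(m)\le T$. Since $\EE\|\zeta_n\|\le\sqrt\beta$, assumption (A1) and the discrete Gronwall inequality give $1+\EE\|X_n\|\le(1+\|x_0\|+\sqrt\beta)e^{Kt(n)}$. Hence
\[
\EE\sum_{n<m}a(n)\|Y_n\|\le C_T:=KT(1+\|x_0\|+\sqrt\beta)e^{KT}.
\]
On the event $\{n_{k+1}\le m\}$,
\[
kr\le\sum_{j=1}^k\|x_{j+1}-x_j\|\le\sum_{n<m}a(n)\|Y_n\|+\sum_{j=1}^k\|\zeta_{n_{j+1}\wedge m}-\zeta_{n_j\wedge m}\| .
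\]
The $n_j$ are stopping times. By orthogonality of martingale increments and the Cauchy--Schwarz inequality, the last sum has mean at most $\sqrt{k\beta}$. Therefore
\[
\PP\big(t(n_{k+1})\le T\big)\le\frac{C_T+\sqrt{k\beta}}{kr}.
\]
This bound tends to $0$ as $k\to\infty$ and does not depend on the step sizes. So we can fix $k_1<k_2<\cdots$, before choosing the step sizes, such that $\PP(t(n_{k_j})\le j)\le\epsilon2^{-j}$ for all $j\ge1$.

\emph{Step 3 (Choosing the step sizes).} Take integers $L_1\le L_2\le\cdots$ with $1/L_j\le\min\{\epsilon^22^{-j},\delta_0,\dots,\delta_{k_j}\}$. Fill the time interval $[j-1,j)$ with $L_j$ steps of size $1/L_j$. This sequence meets the requirements of Step 1, because $b(0)=\sum_j1/L_j\le\epsilon^2$. If leg $k$ is early and $t(n_k)\in[j-1,j)$, then $k>k_j$, and so $t(n_{k_j})\le j$. Thus some leg is early with probability at most $\epsilon$. By \eqref{fail}, $p(\beta)\ge\pi_0-3\epsilon$. Let $\epsilon\to0$.
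\end{proof}

\begin{remark}
Suppose that $\Delta$ is the infimum of $g$ over the equilibria outside $A$. Then only leg $0$ is needed. The lower bound is then approached by any prescribed nonincreasing sequence satisfying (A2), such as $1/n$, started from a sufficiently late index.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm}(b) and (c)]
Lemmas~\ref{low} and~\ref{DD} give (b). For any barrier, Lemma~\ref{low} and part (a) give
\[
2\Psi\Big(\frac\Delta{\sqrt\beta}\Big)\le p(\beta)\le\kappa\Psi\Big(\frac{h-C\beta}{\sqrt\beta}\Big).
\]
Since $\log\Psi(u)\sim-u^2/2$ as $u\to\infty$,
\[
-\Delta^2/2\le\liminf_{\beta\downarrow0}\beta\log p(\beta)\le\limsup_{\beta\downarrow0}\beta\log p(\beta)\le-h^2/2 .
\]
Taking the supremum over barriers and using $D\ge\Delta$ proves (c). If there is no barrier, then $D=\Delta=0$ and $p\equiv1$, so (c) holds in this case too.
\end{proof}

\section{Proof of the finite resets theorem (Thm.~\ref{res})}\label{prfres}
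Let $\nu_k\ge k$ be the index of the $k$th reset, with $\nu_k=\infty$ if there is none. Fix $n_0$ such that $E=\{\nu_k=n_0\}$ has positive probability. On $E$ we have $X_{n_0}'=x_0$, and no further reset occurs while the iterates remain in $G\subseteq r_kU$. So $X_{n_0}',X_{n_0+1},X_{n_0+2},\dots$ obeys \eqref{rec} up to and including its first exit from $G$. The energy spent before that exit is at most $\bar\sigma^2b(n_0)\le\beta_k$.

The proof of Theorem~\ref{thm}(a) uses the process only up to this exit. Hence $\PP(\nu_{k+1}<\infty\mid E)\le\kappa\Psi((h-C\beta_k)/\sqrt{\beta_k})$. Multiplying by $\PP(E)$ and summing over $n_0$ gives the stated inequality. Its right side tends to $0$, because $\beta_k\to0$.\qed

\section{Conclusions and directions for future work}\label{concl}
For every Marchaud drift and every closed target, the worst failure probability at energy $\beta$ has the same exponent as the probability that a Brownian motion reaches the level $D$ by time $\beta$. The lock-in theorem of \cite{yb} follows because attracting sets have $D>0$.

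Three questions are left open here. The first is the exact exponent for one prescribed step size sequence and noise law, when the target is not attracting. The second is the order of the prefactor when no barrier attains the height $D$. The third is the corresponding distance for noise that acts only in some directions, where transfers are no longer freely available.

\appendix
\section{Some facts on semiconcave functions}\label{semi}
The following facts are standard; see \cite{cs}.
\begin{itemize}
\item[(S1)] Let $V$ be semiconcave with constant $c$. The set $\partial V(x)$ of vectors $q$ such that
\[
V(x+v)\le V(x)+\langle q,v\rangle+c\|v\|^2\quad\text{for all }v
\]
is nonempty, compact and convex. The map $\partial V$ has a closed graph, and $V'(x;y)=\min_{q\in\partial V(x)}\langle q,y\rangle$. If $V$ is $1$-Lipschitz, then $\partial V(x)\subseteq U$. Conversely, a function that admits such a $q$ at every point is semiconcave with constant $c$.
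\item[(S2)] Convex combinations and finite minima of semiconcave functions are semiconcave. The directional derivative of a minimum is the least directional derivative among the functions that attain it. So $\LL$ is closed under both operations.
\item[(S3)] Let $V_1,\dots,V_k$ be Lipschitz and semiconcave. Let $H\in C^2(\R^k\times\R^d)$ have bounded first and second derivatives and be nondecreasing in its first $k$ arguments. Then $x\mapsto H(V_1(x),\dots,V_k(x),x)$ is Lipschitz and semiconcave, and its directional derivatives obey the chain rule. To see semiconcavity, insert the inequalities (S1) for the $V_i$ into Taylor's formula for $H$.
\item[(S4)] Suppose that near each point $V$ coincides with one of finitely many given Lipschitz semiconcave functions. Then $V$ is Lipschitz and semiconcave, with the largest of their constants. This is because both properties, with fixed constants, are local on $\R^d$.
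\end{itemize}

\section{Proof of Lemma~\ref{a4}}\label{attr}
By Theorem~\ref{thm}(b), it suffices to show that $p(\beta)<1$ for some $\beta$. We use the usual argument for attracting sets, as in \cite{benaim,fr,yb}. Enlarging $Q$ within $\mathcal O$ can only increase $p$, so assume that $A+2\epsilon_0U\subseteq Q$ for some $\epsilon_0>0$.

Let $0<\epsilon\le\epsilon_0$. Choose $T\ge1$ such that every solution of \eqref{di} starting in $Q$ is within $\epsilon$ of $A$ from time $T$ on. We claim that there is $\eta\in(0,1)$ such that every sample path with
\begin{equation}\label{small}
X_m\in Q,\qquad\sup_{n\ge m}a(n)\le\eta,\qquad\sup_{n,n'\ge m}\|\zeta_n-\zeta_{n'}\|\le\eta
\end{equation}
satisfies $\dist(X_n,A)\le2\epsilon$ whenever $T\le t(n)-t(m)\le2T+1$.

Otherwise, take counterexamples with $\eta\to0$, and interpolate the points $X_n-(\zeta_n-\zeta_m)$ linearly at the times $t(n)-t(m)$. By (A1) and Gronwall's inequality, these curves are uniformly bounded and uniformly Lipschitz on $[0,2T+1]$. The distance from the pair (position, velocity) to the graph of $F$ tends to $0$ uniformly. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly, with weakly convergent derivatives. Since $F$ is upper semicontinuous with closed convex values, the limit solves \eqref{di} \cite[Thm.~1.4.1]{ac}. It starts in $Q$ and is at distance at least $2\epsilon$ from $A$ at some time in $[T,2T+1]$. This contradicts the choice of $T$.

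The first index with $t(n)-t(m)\ge T$ has $t(n)-t(m)\le T+1$, and it satisfies \eqref{small} again. By induction, \eqref{small} implies that $\dist(X_n,A)\le2\epsilon$ for all $n$ with $t(n)\ge t(m)+T$.

Let $\eta_0$ correspond to $\epsilon_0$, and consider a scheme with $X_0\in Q$ and energy at most $\beta\le\eta_0^2/8$. Then $a(n)\le\eta_0$ for all $n$. By Doob's inequality, $\sup_n\|\zeta_n\|\le\eta_0/2$ with probability at least $1-4\beta/\eta_0^2\ge\frac12$. On this event $X_n\in Q$ for all large $n$. Since $a(n)\to0$ and $\zeta_n$ converges a.s., \eqref{small} then holds for every $\epsilon$ once $m$ is large. So $X_n\to A$ a.s.\ on this event, and $p(\beta)\le\frac12$.\qed

\end{document}
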